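# A Lipschitz sparse recovery scheme in the $\ell_1$-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1/\ell_1$ guarantee in sparse recovery controls how far the output of a decoder moves when a *sparse* signal is perturbed. We ask for the same control at *every* signal. Can sparse vectors be recovered from a short linear sketch by a decoder whose Lipschitz constant in $\ell_1$ is independent of the dimension? General extension theorems give only constants that grow polynomially with the sparsity.

We show that Tanner measurement matrices make this possible. We construct a binary matrix $A$ with $O_\varepsilon(s\log^2(2n/s))$ rows and a near-linear time decoder $\Delta$ such that $x\mapsto x-\Delta(Ax)$ vanishes on all $s$-sparse vectors and is $(1+\varepsilon)$-Lipschitz on all of $\ell_1^n$. An explicit version has $O(s(n/s)^\alpha)$ rows for any fixed $\alpha>0$. The standard tools cannot achieve this. At linear sparsity, $\ell_1$-minimization has Lipschitz constant $n^{\Omega(1)}$ for every matrix with at most $n/2$ rows on which it succeeds. For a Gaussian matrix with at most $n/100$ rows, every decoder has Lipschitz constant $\Omega(\sqrt n)$ at linear sparsity.

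## 1 Introduction

### 1.1 Background

Suppose that we maintain a sketch $Ax$ of the frequency vector $x\in\mathbb R^n$ of a data stream, where $A$ has $m\ll n$ rows, and publish an estimate $\Delta(Ax)$ after each update. One update changes $x$ by $1$ in the $\ell_1$-norm. It is natural to want the published estimate to change by $O(1)$ as well.

The usual definition of recovery does not promise this. In the *$(C_1,C_2)$-approximate sparse recovery* problem, as formulated by Bhattacharyya and Nair [BN14], the decoder must satisfy
$$\|x-\Delta(Ax+e)\|_1\le C_1\,\sigma_s(x)_1+C_2\,\eta\qquad\text{whenever }\|e\|_1<\eta. \tag{1}$$
Here $\sigma_s(x)_1$ is the $\ell_1$-distance from $x$ to the $s$-sparse vectors. Under (1), an arbitrarily small change in $x$ may move the estimate by an amount comparable to $\sigma_s(x)_1$. We study the following stronger requirement.

**Definition 1.1 (Lipschitz Sparse Recovery).** A *decoder* for $A\in\mathbb R^{m\times n}$ is a map $\Delta:\mathbb R^m\to\mathbb R^n$. Its *error map* is $R(x,e)=x-\Delta(Ax+e)$. The decoder *recovers* $x$ if $R(x,0)=0$. It is *$(C_1,C_2)$-Lipschitz* if, for all $x,x',e,e'$,
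$$\|R(x,e)-R(x',e')\|_1\le C_1\|x-x'\|_1+C_2\|e-e'\|_1 .$$

If such a decoder recovers every $s$-sparse vector, then it satisfies (1): take $x'$ to be a best $s$-sparse approximation of $x$, and $e'=0$. In the streaming example, each update moves the estimate by at most $C_1+1$. The constant $C_1$ does not depend on the scaling of $A$, and it is at least $1$ whenever $m<n$. The constant $C_2$ does depend on the scaling. As in [BN14], we state it for binary matrices.

The analysis of Tanner measurement matrices in [BN14] peels a sparse set in logarithmically many rounds, yet obtains constants in (1) that are independent of the number of rounds. We ask whether Tanner matrices allow dimension-free constants in Definition 1.1 too.

### 1.2 Our results

The best earlier bounds that we know of come from extending the inverse of $A$ from the sketches of sparse vectors to all of $\mathbb R^m$. The table compares them with ours. Constant factors, including those depending on $\varepsilon$, are omitted from the growing quantities.

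| Method | Sketch length | $C_1$ |
|---|---|---|
| Extension theorem of [JLS86], applied to the matrices of [BGIKS08] | $s\log(n/s)$ | $s\log(n/s)$ |
| Kirszbraun extension as in [CDPW22], followed by thresholding | $s\log(n/s)$ | $\sqrt s$ |
| This paper, all sparse vectors | $s\log^2(n/s)$ | $1+\varepsilon$ |
| This paper, each sparse vector with probability $0.9$ | $s\log(n/s)$ | $1+\varepsilon$ |

**Theorem 1.2.** *Let $1\le s\le n$ and $0<\varepsilon\le1$. There are a matrix $A\in\{0,1\}^{m\times n}$ and a $(1+\varepsilon,1+\varepsilon)$-Lipschitz decoder that recovers every $s$-sparse vector, such that:*

- *$m=O(\varepsilon^{-8}s\log^2(2n/s))$;*
- *each column of $A$ has $\mathrm{poly}(\varepsilon^{-1}\log n)$ ones;*
- *the decoder is deterministic and uses $n\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ arithmetic operations and comparisons.*

*The same Lipschitz constants are achieved in two variants.*

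*(a) For fixed $\varepsilon$ and $\alpha\in(0,1)$, a binary matrix with $m=O(s(n/s)^\alpha)$ can be constructed in deterministic polynomial time. Its decoder runs in polynomial time and recovers every $s$-sparse vector.*

*(b) There is a random binary matrix with $m=O(\varepsilon^{-6}s\log(2n/s))$ whose decoder is always Lipschitz and recovers each fixed $s$-sparse vector with probability at least $0.9$.*

Guarantee (1) with constant $C_1$ already requires $\Omega(s\log(n/s))$ rows, even for random matrices [DIPW10]. So for fixed $\varepsilon$, the sketch length in (b) is optimal, and that of the main statement is within one logarithmic factor of optimal.

The decoder in [BN14] is $\ell_1$-minimization:
$$\min\|z\|_1\quad\text{subject to}\quad\|y-Az\|_1\le\eta. \tag{P1}$$
No choice of matrix makes it Lipschitz with a dimension-free constant.

**Theorem 1.3.** *Let $A\in\mathbb R^{m\times n}$ with $m\le n/2$. Suppose that every $s$-sparse $x$ is the unique solution of (P1) with $y=Ax$ and $\eta=0$. Let $\Delta$ be a $(C_1,C_2)$-Lipschitz decoder with $\sup_x\|Ax-A\Delta(Ax)\|_1<\infty$. Then*
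$$C_1\ge\tfrac14\,n^{\log(4/3)/\log\lceil4n/s\rceil}.$$
*If, for all $x$, the vector $\Delta(Ax)$ is $m$-sparse and $A\Delta(Ax)=Ax$, then the bound also holds with both occurrences of $n$ replaced by $2m$.*

For $s=\delta n$ this gives $C_1\ge\frac14n^{\Omega(1/\log(2/\delta))}$. The boundedness hypothesis holds for (P1) with any fixed $\eta$ and any way of breaking ties. It also holds for the LASSO and the Dantzig selector with fixed parameters, since their residuals $r$ lie in the range of $A$ and have $\|A^{\mathsf T}r\|_\infty$ bounded. The last sentence of the theorem applies to basic solutions of the noiseless linear program. It gives $\frac14s^{\Omega(1/\log\log n)}$ when $m=s\cdot\mathrm{polylog}(n)$.

The choice of matrix matters as much as the choice of decoder.

**Theorem 1.4.** *Let $A$ have independent standard Gaussian entries and $m\le n/100$ rows. With probability $1-O(1/n)$, every $(C_1,C_2)$-Lipschitz decoder that recovers all vectors supported on some set of $s$ coordinates has*
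$$C_1+1\ge\frac{s}{4(\sqrt m+2\sqrt{\ln n})}.$$

Thus the bound $\sqrt s$ in the table is nearly the best possible for Gaussian matrices. The proof shows, for any matrix, that a Lipschitz decoder forces the row space to contain a vector $f$ with $\|f\|_\infty\ge1$ and $\|f\|_1\le(C_1+1)n/s$. In this sense, low-density checks are necessary.

### 1.3 Relation to Stable Approximation and Expander Decoding

The closest earlier work is that of Cohen, DeVore, Petrova and Wojtaszczyk [CDPW22], who study approximation by Lipschitz encoders and decoders. In Hilbert space they obtain dimension-free constants, including for compressed sensing, from Kirszbraun's theorem. That theorem has no analogue in $\ell_1$. One can soft-threshold the output of a Euclidean decoder at the mean magnitude of its entries of ranks $s+1,\dots,2s$, which gives the bound $O(\sqrt s)$ in the table.

In their language, Theorem 1.2 provides a $1$-Lipschitz linear encoder and a $(2+\varepsilon)$-Lipschitz decoder for $\ell_1^n$, when sketches carry the norm $\|y\|=\min\{\|x\|_1:Ax=y\}$. Local Euclidean Lipschitz bounds for the LASSO appear in [BBH23]. Kumabe and Yoshida [KY23] study $\ell_1$-Lipschitz algorithms for graph problems.

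The outline of our decoder is familiar. Each check of a Tanner matrix votes on the coordinates that it sees, and combining the votes halves the support of the error, as in [Ind08, BGIKS08]. Successive rounds use smaller sketches with summable losses, as in [GLPS12, PS12]. Composing rounds that do not amplify differences is also the idea behind the assignment scheme of [BKPTW22].

The difficulty is to give one round a Lipschitz constant close to $1$. Even a constant of $2$ per round would grow to about $s$ after $\log s$ rounds. A check can vote for only a few coordinates, so raising one coordinate disturbs the votes for others. We design a voting rule in which this disturbance is paid for, almost exactly, by the correction made to the raised coordinate (Lemma 3.2). Trimmed means then combine the votes without destroying this balance.

### 1.4 On sparser matrices

The column weights in Theorem 1.2 grow with $n$, whereas those in [BN14] do not. If we keep the graph of [BN14] and change only the inner matrix, then Zémor's alternating decoder [Zém01] gives the following.

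**Proposition 1.5.** *Fix $0<\delta\le1/4$, $0<\varepsilon\le1$ and $d>16/\delta$. Let $G$ be a $d$-regular graph on $N$ vertices whose second largest eigenvalue in absolute value is below $3\sqrt d$, and let $n=Nd$. For a suitable binary inner matrix independent of $N$, the Tanner matrix on the double cover of $G$ has $O(\varepsilon^{-8}\sqrt\delta\log^2(1/\delta)\,n)$ rows. It has an $(n^\varepsilon,n^\varepsilon\ln n)$-Lipschitz decoder that recovers every $\delta n$-sparse vector.*

For small $\delta$, the choice $\varepsilon=\delta^{1/32}$ still compresses and gives an exponent far below the one in Theorem 1.3. We do not know whether bounded column weight is compatible with a constant $C_1$. We also leave open whether the second logarithm in Theorem 1.2 is needed.

## 2 Preliminaries

### 2.1 Basic notions

Logarithms are to base $2$ unless written $\ln$. We write $\mathbf 1_j$ for the $j$th unit vector and $\mathbb R^S$ for the vectors supported on $S\subseteq[n]$.

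A *check graph* of degree $D$ is a simple bipartite graph between the coordinates $[n]$ and a set $V$ of *checks*, in which every coordinate has exactly $D$ neighbors. Neighborhoods are denoted by $\Gamma$. A set $S\subseteq[n]$ is *$\gamma$-lossless* if $|\Gamma(S)|\ge(1-\gamma)D|S|$. We use two known constructions.

**Lemma 2.1 (Lossless expanders).** *Let $1\le s\le n$ and $0<\gamma<1/2$. There are check graphs in which all sets of size at most $s$ are $\gamma$-lossless, with either of the following parameters.*

1. *(Probabilistic; see [BGIKS08].) $D=O(\gamma^{-1}\log(2n/s))$ and $|V|=O(sD/\gamma)$.*
2. *(Explicit; [CRVW02, Section 7].) Both $D$ and $|V|/s$ are at most $2^{O(\log^3(\gamma^{-1}\log(4n/s)))}$.*

We may also assume that every check has at most $d=\lceil n/s\rceil$ neighbors. Splitting larger checks adds at most $nD/d\le sD$ checks and does not decrease any $|\Gamma(S)|$.

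For $g\in\mathbb R^D$ and an integer $0\le h<D/2$, the *trimmed mean* $M_h(g)$ is the average of the entries left after deleting the $h$ largest and the $h$ smallest.

**Lemma 2.2 (Trimmed means).** *Let $D'=D-2h$.*

1. *If all but at most $h$ entries of $g$ equal $c$, then $M_h(g)=c$. Adding $t$ to every entry adds $t$ to $M_h$.*
2. *$|M_h(g)-M_h(g')|\le\|g-g'\|_1/D'$.*
3. *If $a\in[0,t]^D$, then $\big(\sum_va_v-2ht\big)/D'\le M_h(g+a)-M_h(g)\le t$.*

*Proof.* Part 1 is clear. When entries increase, no order statistic decreases, and the order statistics increase by the same total amount as the entries. Changing one entry at a time gives part 2. In part 3, each order statistic increases by at most $t$. This gives the upper bound, and shows that the $2h$ deleted order statistics account for at most $2ht$ of the total increase $\sum_va_v$. ∎

### 2.2 Tanner Measurements

**Definition 2.3.** Take a check graph in which every check has at most $d$ neighbors, and a matrix $\mathcal C_0\in\{0,1\}^{k\times d}$. Their *Tanner matrix* is the $k|V|$-by-$n$ matrix given by
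$$Ax=(\mathcal C_0\,x_{\Gamma(v)})_{v\in V}.$$
A check with fewer than $d$ neighbors uses the first $|\Gamma(v)|$ columns of $\mathcal C_0$.

This is the form used in [GLR10]. In [BN14], the coordinates are the edges and the checks are the vertices of the double cover of a spectral expander, so $D=2$.

We call $\mathcal C_0$ *$Q$-incoherent* if all its columns have the same number $w\ge Q^2$ of ones, and any two columns share at most $w/Q^2$ ones. Such matrices come from codes in the standard way [KS64].

**Lemma 2.4.** *Let $u=\lceil\log 2d\rceil$. There is a $Q$-incoherent matrix with $d$ columns, $w=Q^2u$ and $k=6Q^4u$. There is an explicit one with $w\le 2Q^2u$ and $k=w^2$.*

*Proof.* It suffices to find $d$ words of length $w$ that pairwise agree in at most $u$ places, and to replace each symbol by its indicator vector. Take $w=Q^2u$ and an alphabet of size $6Q^2$. A random word agrees with a given one in at least $u$ places with probability at most $\binom wu(6Q^2)^{-u}\le(e/6)^u<1/d$. So the words can be chosen greedily.

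For the explicit version, take a prime $w\in[Q^2u,2Q^2u]$ and evaluate polynomials of degree less than $u$ on $\mathbb F_w$. ∎

### 2.3 Composing Decoders

**Lemma 2.5.** *Let $\Delta$ and $\Delta'$ be decoders for $A$ and $A'$, with error maps $R$ and $R'$. Then the matrix obtained by stacking $A$ and $A'$ has a decoder with error map*
$$(x,(e,e'))\mapsto R'(R(x,e),e').$$

*Proof.* On input $(y,y')$, output $\Delta(y)+\Delta'(y'-A'\Delta(y))$. ∎

In particular, stacking matrices with $(L_\ell,1)$-Lipschitz decoders, where $L_\ell\ge1$, gives an $(L,L)$-Lipschitz decoder with $L=\prod_\ell L_\ell$. It remains to halve the support of the error with $L_\ell$ close to $1$.

## 3 Proof of Main Result

We deduce Theorem 1.2 from the following statement about one Tanner matrix. Its Lipschitz bound needs no expansion.

**Theorem 3.1.** *Let $Q\ge16$ be an integer, and let $A$ be the Tanner matrix of any check graph and a $Q$-incoherent matrix. Then $A$ has a $(1+22/Q,\,1)$-Lipschitz decoder with the following property. If the support $S$ of $x$ is $\frac1{4Q^2}$-lossless, then $R(x,0)$ has at most $|S|/2$ nonzero entries.*

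*Proof.* We begin with the voting rule. For a real vector $r$, let $\theta_q(r)$ be the $(q+1)$st largest of the numbers $|r_i|$, or $0$ if $r$ has at most $q$ entries. Define
$$P_q(r)_i=\operatorname{sign}(r_i)\max\{|r_i|-\theta_q(r),\,0\}.$$
The map $P_q$ alone is too sensitive, since moving the entry of rank $q+1$ moves $q$ other entries. We average over $q$:
$$P(r)=\sum_{q=1}^Q\pi_qP_q(r),\qquad \pi_q=\frac{Q+1}{Q}\cdot\frac1{q(q+1)}.$$
The weights sum to $1$. They are chosen so that, for $1\le k\le Q$,
$$k\pi_k-\sum_{q=k+1}^Q\pi_q=\frac{Q+1}Q\left(\frac1{k+1}-\Big(\frac1{k+1}-\frac1{Q+1}\Big)\right)=\frac1Q. \tag{2}$$

**Lemma 3.2.** *The map $P$ has the following properties.*

1. *$P(r)$ is $Q$-sparse, and $P(r)=r$ if $r$ is $1$-sparse.*
2. *$\|P(r)-P(r')\|_1\le4Q\|r-r'\|_\infty$.*
3. *Let $r'=r+t\mathbf 1_j$ with $t\ge0$, and put*
$$a=P(r')_j-P(r)_j,\qquad b=\sum_{i\ne j}|P(r')_i-P(r)_i|.$$
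*Then $0\le a\le t$ and $b\le a+t/Q$.*

*Proof.* The support of $P(r)$ lies in $\{i:|r_i|>\theta_Q(r)\}$, and all thresholds vanish on $1$-sparse vectors. This gives part 1. Each $\theta_q$ is $1$-Lipschitz in $\ell_\infty$, so each entry of $P(r)-P(r')$ has magnitude at most $2\|r-r'\|_\infty$. At most $2Q$ entries are nonzero, which gives part 2.

For part 3, let $u_1\ge u_2\ge\cdots$ be the magnitudes of the entries other than the $j$th, padded with zeros, and let $u_0=\infty$. The claimed inequalities are preserved when consecutive moves are concatenated. We may therefore assume that, throughout the move, the $j$th entry does not change sign and its magnitude stays in one interval $[u_{k+1},u_k]$. There are three cases.

- If $q<k$, the threshold is the constant $u_{q+1}$, which is at least the magnitude of the $j$th entry. So $P_q$ does not change.
- If $q=k$, the threshold is the magnitude of the $j$th entry. The $j$th entry of $P_q$ stays zero, and $k$ other entries each move by $t$.
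- If $q>k$, the threshold is the constant $u_q$, which is at most the magnitude of the $j$th entry. Only the $j$th entry of $P_q$ changes, and it increases by $t$.

Hence $a=t\sum_{k<q\le Q}\pi_q$. Also $b\le tk\pi_k$ if $1\le k\le Q$, and $b=0$ otherwise. Now apply (2). ∎

We can now define the decoder. Let $D$ be the degree of the check graph and $w$ the column weight of $\mathcal C_0$. Put $h=\lfloor D/Q\rfloor$ and $D'=D-2h\ge D/2$. On input $y=(y_v)_{v\in V}$:

1. **Estimate.** For each check $v$ and each $i\in\Gamma(v)$, take the $w$ entries of $y_v$ in the support of the column of $\mathcal C_0$ assigned to $i$. Let $r_{v,i}$ be their trimmed mean $M_{\lfloor w/4\rfloor}$.
2. **Vote.** For each check $v$, let $g_v=P(r_v)\in\mathbb R^{\Gamma(v)}$.
3. **Combine.** Output $\Delta(y)_i=M_h\big((g_{v,i})_{v\in\Gamma(i)}\big)$.

**Lemma 3.3.** *This decoder is $(1+22/Q,\,1)$-Lipschitz.*

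*Proof.* First fix $x$ and change $e$ to $e'$. By Lemma 2.2(2), the vector $r_v$ changes by at most $2\|e_v-e'_v\|_1/w$ in $\ell_\infty$. By Lemmas 3.2(2) and 2.2(2), the output changes in $\ell_1$ by at most
$$\frac1{D'}\cdot4Q\cdot\frac2w\,\|e-e'\|_1\le\frac{16Q}{Dw}\|e-e'\|_1\le\|e-e'\|_1 .$$

Now fix $e$. By the triangle inequality, it suffices to compare $x$ with $x'=x+t\mathbf 1_j$, where $t>0$. Let $z$ and $z'$ be the two outputs. Only the $D$ checks in $\Gamma(j)$ are affected.

At such a check, all $w$ measurements that define $r_{v,j}$ increase by $t$. For $i\ne j$, at most $w/Q^2$ of the measurements that define $r_{v,i}$ change, each by $t$. By Lemma 2.2, the new estimates satisfy
$$\|r'_v-(r_v+t\mathbf 1_j)\|_\infty\le2t/Q^2.$$
Let $\tilde z$ be the output obtained by using the votes $P(r_v+t\mathbf 1_j)$ at the checks $v\in\Gamma(j)$. Lemmas 3.2(2) and 2.2(2) give
$$\|z'-\tilde z\|_1\le\frac D{D'}\cdot4Q\cdot\frac{2t}{Q^2}=\frac{8Dt}{QD'}. \tag{3}$$

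Let $a_v$ and $b_v$ be the quantities in Lemma 3.2(3) for the move from $r_v$ to $r_v+t\mathbf 1_j$. At coordinate $j$, Lemma 2.2(3) gives
$$0\le t-(\tilde z_j-z_j)\le t-\frac{\sum_va_v-2ht}{D'}.$$
At the other coordinates, Lemma 2.2(2) gives
$$\sum_{i\ne j}|\tilde z_i-z_i|\le\frac{\sum_vb_v}{D'}\le\frac{\sum_va_v+Dt/Q}{D'}.$$
When we add these bounds, the terms $\sum_va_v$ cancel. Together with (3), this yields
$$\|(x'-z')-(x-z)\|_1\le t+\frac{2h+D/Q+8D/Q}{D'}\,t\le\Big(1+\frac{22}Q\Big)t.\qquad∎$$

It remains to bound the support of the error when $y=Ax$. Put $n_v=|\Gamma(v)\cap S|$, and call a vote $g_{v,i}$ *wrong* if it differs from $x_i$.

If $n_v\le1$, incoherence and Lemma 2.2(1) give $r_v=x_{\Gamma(v)}$. By Lemma 3.2(1), the check $v$ then casts no wrong vote. If $n_v\ge2$, it casts at most $n_v+Q\le(Q+2)(n_v-1)$ wrong votes. Since $S$ is lossless,
$$\sum_{v:\,n_v\ge2}(n_v-1)=D|S|-|\Gamma(S)|\le\frac{D|S|}{4Q^2}.$$
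By Lemma 2.2(1), a coordinate with $\Delta(y)_i\ne x_i$ receives at least $h+1>D/Q$ wrong votes. So the number of such coordinates is at most $Q(Q+2)|S|/(4Q^2)\le|S|/2$. This proves Theorem 3.1. ∎

*Proof of Theorem 1.2.* For $0\le\ell\le\lfloor\log s\rfloor$, put
$$s_\ell=\lfloor s/2^\ell\rfloor,\qquad Q_\ell=\lceil88(\ell+1)^2/\varepsilon\rceil,\qquad\gamma_\ell=\frac1{4Q_\ell^2}.$$
Take the graph of Lemma 2.1(1) for $(s_\ell,\gamma_\ell)$, with checks of size at most $\lceil n/s_\ell\rceil$. Let $A_\ell$ be its Tanner matrix with the first $Q_\ell$-incoherent matrix of Lemma 2.4. Stack the $A_\ell$ and compose their decoders by Lemma 2.5.

If $x$ is $s$-sparse and there is no noise, then by induction the error entering round $\ell$ is $s_\ell$-sparse. The final error is therefore zero. Both Lipschitz constants are at most
$$\prod_\ell\Big(1+\frac{22}{Q_\ell}\Big)\le\exp\Big(\frac\varepsilon4\cdot\frac{\pi^2}6\Big)\le1+\varepsilon.$$

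The matrix $A_\ell$ has $O(s_\ell Q_\ell^4\log(2n/s_\ell))$ checks, each with $O(Q_\ell^4\log(2n/s_\ell))$ rows. Hence
$$m=O\Big(\varepsilon^{-8}s\sum_{\ell\ge0}2^{-\ell}(\ell+1)^{16}\big(\log(2n/s)+\ell+1\big)^2\Big)=O\big(\varepsilon^{-8}s\log^2(2n/s)\big).$$
A column of $A_\ell$ has $O(Q_\ell^4\log^2 2n)$ ones. A round consists of one multiplication by $A_\ell$, sorting the lists in the three steps, and $Q_\ell$ thresholdings at each check. This gives the bounds on column weight and running time.

For (a), use the explicit parts of Lemmas 2.1 and 2.4. Since $\ell+1\le\log(4n/s_\ell)$ and $\varepsilon$ is fixed, the number of rows of $A_\ell$ is at most
$$s_\ell\,2^{O((\log\log(4n/s_\ell))^3)}=O\big(s_\ell(n/s_\ell)^\alpha\big).$$
These bounds sum to $O(s(n/s)^\alpha)$.

For (b), take $D=1$. In round $\ell$, join each coordinate independently to one of $B_\ell=\lceil10(\ell+1)^2s_\ell/\gamma_\ell\rceil$ checks, chosen uniformly, and then split large checks. The Lipschitz bound holds for every outcome.

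For a fixed $x$, the support $S$ of the error entering round $\ell$ is independent of the graph of that round. The deficit $|S|-|\Gamma(S)|$ is at most the number of colliding pairs, whose mean is at most $|S|^2/(2B_\ell)$. If $|S|\le s_\ell$, Markov's inequality shows that $S$ fails to be $\gamma_\ell$-lossless with probability at most $1/(20(\ell+1)^2)$. These probabilities sum to less than $0.1$. The number of rows is
$$\sum_\ell O\big(B_\ell Q_\ell^4\log(2n/s_\ell)\big)=O\big(\varepsilon^{-6}s\log(2n/s)\big).\qquad∎$$

*Proof of Proposition 1.5.* Take the inner matrix and its decoder from Theorem 1.2, with length $d$ and sparsity $\lfloor2\sqrt\delta\,d\rfloor$. The bound on the number of rows follows.

In odd rounds, decode the residual sketch at every left vertex and add the results to the estimate. In even rounds, do the same on the right. The edge sets of the vertices on one side are disjoint, so each round is $(1+\varepsilon,1+\varepsilon)$-Lipschitz.

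Let $x$ be $\delta n$-sparse and $e=0$. Let $V_j$ be the set of vertices processed in round $j$ that see more than $2\sqrt\delta\,d$ nonzero entries of the current error. Then $|V_1|\le\sqrt\delta N/2\le N/4$. After round $j$, the error is supported on the edges that meet $V_j$.

The expander mixing lemma bounds the number of edges between sets $U,U'$ on opposite sides by $d|U||U'|/N+3\sqrt{d|U||U'|}$. So, as long as $|V_j|\le\sqrt\delta N/2$,
$$2\sqrt\delta\,d\,|V_{j+1}|\le\tfrac12\sqrt\delta\,d\,|V_{j+1}|+3\sqrt{d|V_j||V_{j+1}|}.$$
Thus $|V_{j+1}|\le4|V_j|/(\delta d)\le|V_j|/4$, and the error vanishes after $k=\lfloor\log_4N\rfloor+1\le\ln n$ rounds. Composing the $k$ error maps gives $C_1\le(1+\varepsilon)^k\le n^\varepsilon$ and $C_2\le k(1+\varepsilon)^k\le n^\varepsilon\ln n$. ∎

## 4 Proof of Lower Bounds

Both proofs replace the error map by a linear map, using an averaging argument that goes back to Lindenstrauss [Lin64]. Below, $R(x)=R(x,0)$, and $\|W\|$ is the largest $\ell_1$-norm of a column of $W$.

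**Lemma 4.1.** *Let $R$ be the error map of a $(C_1,C_2)$-Lipschitz decoder for $A$. Let $S\subseteq[n]$, and let $B$ be a matrix such that $BR$ is bounded on $\mathbb R^S$. Then there is $W\in\mathbb R^{n\times n}$ such that $\|W\|\le C_1$, $Wz=z$ for $z\in\ker A$, and $BW\mathbf 1_i=0$ for $i\in S$.*

*Proof.* We have $R(x+z)=R(x)+z$ for $z\in\ker A$. Convolve $R$ with a smooth, compactly supported probability density. The result $\tilde R$ satisfies the same identity, is $C_1$-Lipschitz, and stays within a bounded distance of $R$. Its Jacobian therefore has norm at most $C_1$ and fixes $\ker A$ pointwise.

Let $W_t$ be the average of this Jacobian over the cube $[0,t]^S\subseteq\mathbb R^S$. For $i\in S$, integration along the $i$th axis expresses $W_t\mathbf 1_i$ as an average of vectors $(\tilde R(x+t\mathbf 1_i)-\tilde R(x))/t$ with $x\in\mathbb R^S$. Hence $BW_t\mathbf 1_i\to0$ as $t\to\infty$. Let $W$ be any limit point of $W_t$. ∎

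The next lemma shows that the null space property makes the kernel badly complemented. It uses the submultiplicativity of type constants, as in Pisier [Pis73].

**Lemma 4.2.** *Let $X\subseteq\mathbb R^n$ be a subspace of dimension at least $n/2$. Suppose that $\|z_S\|_1\le\frac12\|z\|_1$ for all $z\in X$ and $|S|\le s$. Then every projection $W$ onto $X$ satisfies*
$$\|W\|\ge\tfrac14\,n^{\log(4/3)/\log\lceil4n/s\rceil}.$$

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent random signs. Let $\tau(k)$ be the least constant such that
$$\mathbb E\Big\|\sum_{j=1}^k\xi_jz_j\Big\|_1^2\le\tau(k)^2\sum_{j=1}^k\|z_j\|_1^2\qquad\text{for all }z_1,\dots,z_k\in X.$$
The function $\tau$ is nondecreasing, and $\tau(k)\le\sqrt k$. Also $\tau(kl)\le\tau(k)\tau(l)$. To see this, split the sum into $k$ groups of size $l$ and multiply each group by a fresh random sign, which does not change the distribution. Then apply the definition twice.

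Write $z\in X$ as $z'+z''$, where $z'$ keeps the $s$ entries of largest magnitude. Then $\|z'\|_1\le\frac12\|z\|_1$, and
$$\|z''\|_2^2\le\frac{\|z'\|_1}s\,\|z''\|_1\le\frac{\|z\|_1^2}{4s}.$$
Bound the signed sum of the $z'_j$ by the triangle inequality. For the $z''_j$, use $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$ and the orthogonality of the signs. This gives
$$\tau(k)\le\tfrac12\sqrt k+\tfrac12\sqrt{n/s}.$$
In particular, $\tau(K)\le\frac34\sqrt K$ for $K=\lceil4n/s\rceil$. With $t=\lfloor\log_Kn\rfloor$, we obtain
$$\tau(n)\le\tau(K)^t\sqrt{\lceil n/K^t\rceil}\le(3/4)^t\sqrt{2n}.$$

The columns of $W$ lie in $X$, so
$$\frac n2\le\operatorname{tr}W=\mathbb E\langle\xi,W\xi\rangle\le\mathbb E\|W\xi\|_1\le\tau(n)\sqrt n\,\|W\|.$$
Therefore $\|W\|\ge(4/3)^t/(2\sqrt2)\ge\frac14(4/3)^{\log_Kn}$. ∎

*Proof of Theorem 1.3.* Unique recovery of all $s$-sparse vectors by (P1) is equivalent to $\|z_S\|_1<\frac12\|z\|_1$ for all nonzero $z\in\ker A$ and $|S|\le s$ [FR13, Theorem 4.5]. Lemma 4.1 with $S=[n]$ and $B=A$ gives a projection onto $\ker A$ of norm at most $C_1$. Lemma 4.2 proves the first claim.

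For the second claim, some set $T$ of $m$ coordinates contains the support of $\Delta(Ax)$ for all $x$ in a set of positive measure. A Lipschitz function is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. So at some point $R$ has a Jacobian $W$ such that the range of $I-W$ lies in $\mathbb R^T$. Since $AR=0$, this $W$ is a projection onto $\ker A$, and $\|W\|\le C_1$.

Choose $T'\supseteq T$ of size $2m$. Then $W$ maps $\mathbb R^{T'}$ to itself and projects it onto $\ker A\cap\mathbb R^{T'}$, which has dimension at least $m$. Apply Lemma 4.2 in $\mathbb R^{T'}$. ∎

*Proof of Theorem 1.4.* Suppose the decoder recovers every vector in $\mathbb R^S$, where $|S|=s$. Apply Lemma 4.1 with $B=I$, and put $U=I-W$. The rows of $U$ are orthogonal to $\ker A$, so they lie in the row space of $A$. We have $U_{ii}=1$ for $i\in S$, and the magnitudes of all entries of $U$ sum to at most $(C_1+1)n$. Hence some row $f=A^{\mathsf T}u$ indexed by $S$ satisfies
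$$\|f\|_\infty\ge1,\qquad\|f\|_1\le(C_1+1)\,n/s. \tag{4}$$

We use two standard Gaussian estimates. First, by concentration and a union bound, all columns of $A$ have Euclidean norm at most $\sqrt m+2\sqrt{\ln n}$ with probability at least $1-1/n$. Second, by [PV14, Lemma 2.1], with probability at least $1-2e^{-nt^2/2}$,
$$\sup_{\|u\|_2=1}\left|\frac1n\|A^{\mathsf T}u\|_1-\sqrt{2/\pi}\right|\le4\sqrt{m/n}+t.$$
Take $t=1/10$ and recall that $m\le n/100$. On these two events, every $f=A^{\mathsf T}u$ satisfies
$$\|f\|_1\ge\frac n4\|u\|_2\ge\frac{n\,\|f\|_\infty}{4(\sqrt m+2\sqrt{\ln n})}.$$
Comparing this with (4) completes the proof. ∎

## References

[BBH23] A. Berk, S. Brugiapaglia and T. Hoheisel. LASSO reloaded: a variational analysis perspective with applications to compressed sensing. *SIAM J. Math. Data Sci.* 5, 2023.

[BGIKS08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

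[BKPTW22] A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*, 2022.

[BN14] A. Bhattacharyya and V. Nair. An explicit sparse recovery scheme in the $\ell_1$-norm. arXiv:1411.2344, 2014.

[CDPW22] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.* 22, 2022.

[CRVW02] M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson. Randomness conductors and constant-degree lossless expanders. *STOC*, 2002.

[DIPW10] K. Do Ba, P. Indyk, E. Price and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

[FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[GLPS12] A. Gilbert, Y. Li, E. Porat and M. Strauss. Approximate sparse recovery: optimizing time and measurements. *SIAM J. Comput.* 41, 2012.

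[GLR10] V. Guruswami, J. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica* 30, 2010.

[Ind08] P. Indyk. Explicit constructions for compressed sensing of sparse signals. *SODA*, 2008.

[JLS86] W. Johnson, J. Lindenstrauss and G. Schechtman. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.* 54, 1986.

[KS64] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* 10, 1964.

[KY23] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.

[Lin64] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Math. J.* 11, 1964.

[Pis73] G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris* 277, 1973.

[PS12] E. Porat and M. Strauss. Sublinear time, measurement-optimal, sparse recovery for all. *SODA*, 2012.

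[PV14] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51, 2014.

[Zém01] G. Zémor. On expander codes. *IEEE Trans. Inform. Theory* 47, 2001.
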